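# Hölder error bounds, worst-case exponents and stability in Generalized Nash Equilibrium Problems on a ball

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider $p\ge2$ players who minimize a common strongly convex quadratic function, plus private convex piecewise affine costs, under one shared Euclidean ball constraint in $\mathbb R^n$. Under strict complementarity, the KKT system has a Lipschitz error bound. We determine how much is lost without it. For two players, the worst Hölder exponent is exactly $1/(2k-1)$, where $k$ is the larger strategy dimension. For fixed $p$ and quadratic losses, it has order $n^{-(p-1)}$. It can also be exponentially small in $p$ while $n$ grows linearly in $p$. In our examples, strict complementarity fails for a single multiplier, and the exponents also limit the stability of the equilibria with respect to the radius of the ball.

**KEYWORDS** Generalized Nash equilibrium problem; Hölder error bound; strict complementarity; calmness; Łojasiewicz inequality

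**AMS SUBJECT CLASSIFICATIONS** 91A10; 49K40; 90C31

## 1. Introduction

Maréchal and Correa [1] prove a Lipschitz error bound for the KKT system of a generalized Nash equilibrium problem (GNEP) with nonsmooth losses, and derive calmness from it. For a shared constraint, their Theorem 4.4 asks that one player have a positive multiplier and that a coderivative condition hold for that player's copy of the constraint. They propose the failure of strict complementarity as a direction for further work.

Sufficient conditions for Lipschitz bounds in smooth games are given in [2–4]. Nonsmooth Cournot games are studied further in [5], and the Aubin property and isolated calmness are characterized in [6]. We ask which Hölder exponent survives when such conditions fail. To our knowledge, worst-case exponents have not been determined for quadratic games with a curved shared constraint.

For quadratic losses and affine constraints the exponent is $1$, by Robinson's theorem [7]. We therefore take the simplest curved constraint, a ball, and a common strongly convex quadratic loss, to which each player may add a convex piecewise affine cost. With one player and no such cost, this is a trust region problem, whose error bound exponents do not depend on the dimension [8]. With $p\ge 2$ players in total dimension $n$, we prove the following.

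- Under strict complementarity the exponent is $1$, whatever the number of kinks (Theorem 4.1).
- For two players of dimensions $n_1,n_2$, the worst exponent is exactly $1/(2\max\{n_1,n_2\}-1)$ (Theorem 7.1).
- For fixed $p$ and quadratic losses, the worst exponent has order $n^{-(p-1)}$. For $n=7p-9$ it is at most $1/(7\cdot2^{p-2})$ (Corollary 5.3).

The examples behind the last two statements satisfy, near the reference point, every hypothesis of [1, Theorem 4.4] except the positivity of one multiplier.

Our error bounds use the gradient inequality of D'Acunto and Kurdyka [9] and a device of Li, Mordukhovich and Pham [10]. Our examples use a chain of relations $s_{\nu+1}\approx s_\nu^m$, a classical source of small exponents [11,12]. The new step is to produce such a chain with a single ball. Convexity prevents us from writing down the required negative squares directly. We obtain them by describing each link of the chain with two different sets of poles.

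Section 2 presents the games, and Section 3 reduces their KKT system to one scalar function. Section 4 proves the error bounds and Section 5 constructs the examples. Section 6 treats stability. Section 7 is devoted to two-player games and Cournot games.

### 1.1. Some notations

Norms are Euclidean and $e:=(1,\dots,1)\in\mathbb R^p$. For $\lambda\in\mathbb R^p$, we put $J(\lambda):=\{\nu:\lambda_\nu>0\}$. The gradient with respect to the coordinates in $J$ is $\nabla_J$. We write $a\asymp b$ when $a/b$ stays between two positive constants. The constants $c,C>0$ may change from line to line, and may depend on the game and on the reference point.

## 2. The Generalized Nash Equilibrium Problem on a ball

Player $\nu\in\{1,\dots,p\}$ controls $x^\nu\in\mathbb R^{n_\nu}$, and $n:=\sum_\nu n_\nu$. Let $A$ be a symmetric positive definite matrix, let $b\in\mathbb R^n$, and let each $c_\nu$ be a maximum of finitely many affine functions. Set
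$$f(x):=\tfrac12\langle Ax,x\rangle+\langle b,x\rangle+\sum_\nu c_\nu(x^\nu),\qquad g(x):=\tfrac12(\|x\|^2-1).$$
Player $\nu$ solves
$$\min_{x^\nu}\ f(x^\nu,x^{-\nu})\quad\text{subject to}\quad g(x^\nu,x^{-\nu})\le0 .$$
We call this a *ball game*, and we call it *smooth* if every $c_\nu$ is zero.

For $\lambda\in\mathbb R^p$, let $\Lambda$ be the block diagonal matrix with blocks $\lambda_\nu I_{n_\nu}$. The KKT mapping of [1] is
$$\Phi(x,\lambda):=\big(\partial f(x)+\Lambda x\big)\times\big\{(\min\{\lambda_\nu,-g(x)\})_{\nu=1,\dots,p}\big\},\qquad \Omega:=\Phi^{-1}(0).$$
Strict complementarity holds at $(\bar x,\bar\lambda)\in\Omega$ if $g(\bar x)<0$ or if all the $\bar\lambda_\nu$ are positive.

When the constraint is replaced by $g(x)+u\le0$, we denote the set of equilibria by $S(u)$ and the set of KKT points by $\Omega(u)$.

**Definition 1:** Let $N\ge1$. The *error bound with exponent $1/N$* holds at $\bar z\in\Omega$ if there is $L>0$ such that
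$$\operatorname{dist}(z,\Omega)\le L\operatorname{dist}(0,\Phi(z))^{1/N}\quad\text{for all $z$ near $\bar z$}.$$

For $N=1$, this is the metric subregularity of $\Phi$ at $(\bar z,0)$.

## 3. The secular function and the gradient inequality

For $\lambda\ge0$, let $x(\lambda)$ be the unique minimizer of $f(x)+\frac12\langle\Lambda x,x\rangle$ on $\mathbb R^n$. Define
$$h(\lambda):=g(x(\lambda)),\qquad Z:=\{\lambda\ge0:h(\lambda)=0\}.$$
For one player, $h=0$ is the secular equation of trust region methods [13]. The set $\Omega$ consists of the points $(x(\lambda),\lambda)$ with $\lambda\in Z$, together with $(x(0),0)$ if $h(0)<0$.

**Lemma 3.1:** *The map $x(\cdot)$ is locally Lipschitz on $\mathbb R^p_+$. At every $\lambda\ge0$, the value $h(\lambda)$ equals that of one of finitely many functions*
$$h_T(\lambda)=\tfrac12\big(\|(A_T+\Lambda_T)^{-1}b_T\|^2-\rho_T\big).$$
*Here $A_T$ is symmetric positive definite, and $\Lambda_T$ has blocks $\lambda_\nu I$ of sizes $n_{T,\nu}\le n_\nu$. A smooth game needs only one such function. Moreover:*

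1. *Either $h_T$ is constant, or $\langle\nabla h_T,e\rangle<0$ on $\mathbb R^p_+$.*
2. *One has $h_T=P_T/(2Q_T^2)$, where $Q_T=\det(A_T+\Lambda_T)$. The polynomial $P_T$ has degree at most $2n$, and degree at most $2n_{T,\nu}$ in $\lambda_\nu$. It is nonnegative at every real zero of $Q_T$.*

**Proof:** See Appendix 1. □

We call the $h_T$ the *pieces* of $h$. A piece is *active* at $\lambda$ if $h_T(\lambda)=h(\lambda)$.

**Lemma 3.2:** *Let $\bar z=(\bar x,\bar\lambda)\in\Omega$ and $N\ge 1$. The error bound with exponent $1/N$ holds at $\bar z$ if $h(\bar\lambda)<0$, or if $h(\bar\lambda)=0$ and*
$$\operatorname{dist}(\lambda,Z)\le C|h(\lambda)|^{1/N}\quad\text{for all $\lambda\ge0$ near $\bar\lambda$}.\tag{1}$$

**Proof:** Take $z=(x,\lambda)$ near $\bar z$ and let $\varepsilon:=\operatorname{dist}(0,\Phi(z))$. Since $\operatorname{dist}(z,\Omega)\le\|z-\bar z\|$, we may assume that $\varepsilon$ is small.

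We have $\lambda_\nu\ge-\varepsilon$ for all $\nu$, and $g(x)\le\varepsilon$. Let $\lambda^+$ be the positive part of $\lambda$. The set $\partial f(x)+\Lambda^+x$ contains a vector of norm at most $C\varepsilon$. Strong convexity then gives $\|x-x(\lambda^+)\|\le C\varepsilon$.

If $-g(x)>\varepsilon$, then $|\lambda_\nu|\le\varepsilon$ for all $\nu$. This forces $\bar\lambda=0$, and so $\|z-\bar z\|\le C\varepsilon$.

Otherwise $|g(x)|\le\varepsilon$. This forces $h(\bar\lambda)=0$ and gives $|h(\lambda^+)|\le C\varepsilon$. By (1), some $\lambda'\in Z$ lies within $C\varepsilon^{1/N}$ of $\lambda^+$. Then $(x(\lambda'),\lambda')\in\Omega$ lies within $C\varepsilon^{1/N}$ of $z$. □

The next lemma shows that only the boundary of the orthant matters.

**Lemma 3.3:** *Let $\bar\lambda\in Z$, $N\ge1$ and $c>0$. Consider the points $\lambda\ge0$ near $\bar\lambda$ such that $h(\lambda)<0$ and $J:=J(\lambda)$ is a nonempty proper subset of $\{1,\dots,p\}$. Suppose that, at each of them,*
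$$\|v\|\ge c|h(\lambda)|^{1-1/N}\quad\text{for all }v\in\operatorname{conv}\{\nabla_Jh_T(\lambda):h_T\text{ active at }\lambda\}.\tag{2}$$
*Then (1) holds.*

**Proof:** Choose $\kappa>0$ and a neighbourhood $V$ of $\bar\lambda$ in $\mathbb R^p_+$ on which the hypothesis holds and on which:

- $|h|\le1$ and $J(\lambda)\supset J(\bar\lambda)$;
- every active piece vanishes at $\bar\lambda$;
- every nonconstant piece satisfies $\langle\nabla h_T,e\rangle\le-\kappa$.

Put $\varphi:=|h|^{1/N}$ and fix $0<\varepsilon<\min\{c,\kappa/\sqrt p\}/N$. Given $\lambda\ge0$ near $\bar\lambda$, let $\lambda^*$ minimize $\varphi+\varepsilon\|\cdot-\lambda\|$ on $\mathbb R^p_+$. Then $\|\lambda^*-\lambda\|\le\varphi(\lambda)/\varepsilon$, so $\lambda^*\in V$. Moreover,
$$\varphi(\lambda')\ge\varphi(\lambda^*)-\varepsilon\|\lambda'-\lambda^*\|\quad\text{for all }\lambda'\ge0.\tag{3}$$
It suffices to show that $h(\lambda^*)=0$. Suppose not. Then the pieces active at $\lambda^*$ are nonconstant.

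If $h(\lambda^*)>0$, move from $\lambda^*$ in the direction $e$. If $h(\lambda^*)<0$ and all coordinates of $\lambda^*$ are positive, move in the direction $-e$. One piece is active along a sequence of steps tending to zero, and hence at $\lambda^*$. Along this sequence, $\varphi$ decreases at a limiting rate of at least $\kappa/(N\sqrt p)>\varepsilon$ per unit length. This contradicts (3).

In the remaining case, $h(\lambda^*)<0$ and $J:=J(\lambda^*)$ is proper. It is nonempty, since otherwise $\lambda^*=0=\bar\lambda$. The Clarke gradient of a continuous selection of finitely many $C^1$ functions lies in the convex hull of the active gradients [14]. Applying (3) in the coordinates $J$, we find $v$ in that hull with
$$N^{-1}|h(\lambda^*)|^{1/N-1}\|v\|\le\varepsilon .$$
This contradicts (2). □

**Theorem 3.4:** [9] *Let $P$ be a real polynomial in $q$ variables, of degree at most $d$ with $d\ge2$, and let $P(\bar y)=0$. Put $R(q,d):=d(3d-3)^{q-1}$. Then there is $c>0$ such that $\|\nabla P\|\ge c|P|^{1-1/R(q,d)}$ near $\bar y$.*

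The same inequality holds for $P/D$ when $D$ is a polynomial with $D(\bar y)\ne0$, because $\nabla(P/D)=\nabla P/D+O(|P|)$.

## 4. Error bounds with and without strict complementarity

**Theorem 4.1:** *Let $\bar z$ be a KKT point of a ball game. The error bound with exponent $1/N$ holds at $\bar z$ in each of the following cases.*

1. *Strict complementarity holds and $N=1$.*
2. *$p=2$ and $N=2\max\{n_1,n_2\}-1$.*
3. *The game is smooth and $N=\min\{2n(6n)^{p-2},\,6^{2n+p}\}$.*
4. *The game is arbitrary and $N=(6np)^{2p-2}$.*

**Proof:** By Lemmas 3.2 and 3.3, we may assume that $h(\bar\lambda)=0$, and it is enough to check (2). Let $\lambda$ and $J$ be as in Lemma 3.3. Both $\lambda$ and $\bar\lambda$ lie in the coordinate subspace $\mathbb R^J$, to which we restrict all functions. Every piece active at $\lambda$ vanishes at $\bar\lambda$.

*Case 1.* All coordinates are positive near $\bar\lambda$, so there is nothing to check.

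*Case 2.* Here $J=\{j\}$. Write $s:=\lambda_j-\bar\lambda_j$, let $h_T$ be active at $\lambda$, and put $k:=n_{T,j}$. Since $h_T(\lambda)<0=h_T(\bar\lambda)$, we have $k\ge1$, and $h_T$ vanishes at $s=0$ to some order $r\le2k$.

Suppose that $r=2k$. Then $P_T=\gamma s^{2k}$ for a constant $\gamma$. On this axis, $Q_T$ is a positive multiple of $\det(B+\lambda_jI_k)$, where $B$ is a positive definite Schur complement. So $Q_T$ has a real root $\lambda_j<0$, at which $P_T\ge0$. Hence $\gamma\ge0$, contradicting $h_T(\lambda)<0$. Thus $r\le2k-1\le N$.

For small $s$, it follows that $s\,h_T'(\lambda)\le h(\lambda)/2<0$ and $|s|\le C|h(\lambda)|^{1/N}$. All active derivatives therefore have the same sign, and their modulus is at least $c|h(\lambda)|^{1-1/N}$.

*Case 3.* There is only one piece. Theorem 3.4, with $q=|J|\le p-1$ and $d=2n$, gives (2) for $N=2n(6n)^{p-2}$.

For the other value, consider the cubic polynomial
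$$G(x,w,\lambda):=g(x)+\langle w,(A+\Lambda)x+b\rangle$$
in at most $2n+p-1$ variables. At $x=x(\lambda)$ and $w=-(A+\Lambda)^{-1}x(\lambda)$, we have $G=h$, $\nabla_xG=\nabla_wG=0$ and $\nabla_JG=\nabla_Jh$. Theorem 3.4 applies with $R(2n+p-1,3)\le6^{2n+p}$.

*Case 4.* We use the device of [10]. Put $q:=|J|$. By Carathéodory's theorem, $v=\sum_{i=0}^q\mu_i\nabla_Jh_{T_i}(\lambda)$, with active pieces $h_{T_i}$ and convex weights $\mu_i$. Regard
$$H(\lambda,\mu_1,\dots,\mu_q):=\sum_{i=0}^q\mu_ih_{T_i}(\lambda),\qquad \mu_0=1-\mu_1-\dots-\mu_q,$$
as a function of $2q$ variables. Over the denominator $2\prod_iQ_{T_i}^2$, its numerator has degree at most $2np+1$. It vanishes at $(\bar\lambda,\mu)$ for every $\mu$.

At the point under consideration, $H=h(\lambda)$ and $\nabla H=(v,0)$. Apply Theorem 3.4 at each point of the compact set formed by $\bar\lambda$ and the simplex of weights. There are finitely many tuples of pieces, and $R(2q,2np+1)\le(6np)^{2p-2}$. This gives (2). □

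## 5. Games with a small exponent

Fix distinct numbers $a_1,\dots,a_k>1$, and put $y_i(s):=1/(s+a_i)$ and $D(s):=\prod_i(s+a_i)$. Partial fractions give
$$\mathcal L:=\operatorname{span}\{1,y_i\}=\{P/D:\deg P\le k\},$$
$$\mathcal M:=\operatorname{span}\{1,y_i,y_i^2\}=\{P/D^2:\deg P\le2k\}.$$
In particular, the product of two elements of $\mathcal L$ belongs to $\mathcal M$.

We call $G\in\mathcal M$ *admissible* if its coefficient on every $y_i^2$ is positive. Equivalently, its numerator is positive at every pole $-a_i$. If $G$ is admissible and $\Delta\in\mathcal M$, then $KG+\Delta$ is admissible for large $K$.

Each player $\nu\ge2$ will have $k_\nu$ poles $-a_{\nu,i}<-1$, with corresponding objects $y_{\nu,i}$, $D_\nu$, $\mathcal L_\nu$ and $\mathcal M_\nu$. For $s=(s_2,\dots,s_p)$, we write
$$\lambda(s):=(0,1+s_2,\dots,1+s_p).$$

**Lemma 5.1:** *Let*
$$\mathcal H(s)=\sum_{\nu=2}^pG_\nu(s_\nu)+\sum_{j=1}^r\Psi_j(s)^2,$$
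*where each $G_\nu\in\mathcal M_\nu$ is admissible and each $\Psi_j$ is a sum of functions $\psi_\nu(s_\nu)$ with $\psi_\nu\in\mathcal L_\nu$. Suppose that $n_1\ge p-1+r$, and that $n_\nu\ge k_\nu$ for $\nu\ge2$. Then there are $\tau>0$ and a smooth ball game with these dimensions such that*
$$h(\lambda(s))=\tfrac\tau2\mathcal H(s)\quad\text{for $s$ near $0$},$$
*and such that every block of $x(\lambda(0))$ is nonzero.*

**Proof:** Put $\gamma:=(p-1)^{-1/2}$. For each $\nu\ge2$, consider the map
$$\mathcal L_\nu\times\mathbb R^{k_\nu}\to\mathcal M_\nu,\qquad(\ell,\sigma)\mapsto\ell^2+\sum_i\sigma_iy_{\nu,i}^2 .$$
Its derivative at $(\gamma,0)$ is $(\ell,\sigma)\mapsto2\gamma\ell+\sum_i\sigma_iy_{\nu,i}^2$, which is an isomorphism. For small $\tau>0$, the inverse function theorem gives $\ell_\nu=\gamma+O(\tau)$ and numbers $\sigma_{\nu,i}$ with
$$\ell_\nu^2+\sum_i\sigma_{\nu,i}y_{\nu,i}^2=\gamma^2+\tau G_\nu .\tag{4}$$
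Up to $O(\tau^2)$, the number $\sigma_{\nu,i}$ is $\tau$ times the coefficient of $y_{\nu,i}^2$ in $G_\nu$. It is therefore positive. Put $\beta_{\nu,i}:=\sqrt{\sigma_{\nu,i}}$.

If $n_\nu>k_\nu$, give the remaining coordinates of player $\nu$ the values $a_{\nu,i}:=2$ and $\beta_{\nu,i}:=0$. The vector
$$(\ell_2,\dots,\ell_p,\sqrt\tau\,\Psi_1,\dots,\sqrt\tau\,\Psi_r,0,\dots,0)\in\mathbb R^{n_1}$$
is an affine function of the quantities $x^\nu_i=\beta_{\nu,i}y_{\nu,i}(s_\nu)$, $\nu\ge2$. Write it as $d+Bx^{-1}$, where $x^{-1}=(x^2,\dots,x^p)$. For any $\varepsilon>0$, define
$$f(x):=\frac\varepsilon2\|x^1-d-Bx^{-1}\|^2+\sum_{\nu\ge2}\sum_i\Big(\frac{a_{\nu,i}-1}2(x_i^\nu)^2-\beta_{\nu,i}x_i^\nu\Big).\tag{5}$$
This quadratic function is strongly convex.

The first coordinate of $\lambda(s)$ is zero. Hence $x(\lambda(s))$ is given by $x^1=d+Bx^{-1}$ and $x_i^\nu=\beta_{\nu,i}/(s_\nu+a_{\nu,i})$. Summing (4) over $\nu$ yields $\|x(\lambda(s))\|^2=1+\tau\mathcal H(s)$. The blocks are nonzero at $s=0$, since $\beta_{\nu,1}>0$ and $\ell_2(0)=\gamma+O(\tau)$. □

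We can now prove the main result.

**Theorem 5.2:** *Let $p\ge2$, $n_1\ge3p-5$ and $n_2,\dots,n_p\ge2$. Put*
$$N:=(2n_p-1)\prod_{\nu=2}^{p-1}\lfloor n_\nu/2\rfloor .$$
*There is a smooth ball game with these dimensions and a KKT point $\bar z=(\bar x,\bar\lambda)$ with the following properties.*

1. *$\bar\lambda=(0,1,\dots,1)$, and $\bar x^\nu\ne0$ for every $\nu$.*
2. *Condition (27) of [1] holds for player 1's copy of the constraint. That is,*
$$(A+\bar\Lambda)\xi=\zeta\bar x,\quad\langle\bar x^1,\xi^1\rangle=0\quad\Longrightarrow\quad(\xi,\zeta)=(0,0)\in\mathbb R^n\times\mathbb R.$$
3. *As $t\downarrow0$, there are numbers $u_t\asymp t^N$ and points $z_t=(x_t,\lambda_t)\in\Omega(u_t)$ tending to $\bar z$ such that*
$$\operatorname{dist}(0,\Phi(z_t))\le\sqrt p\,u_t,\qquad\operatorname{dist}(z_t,\Omega)\ge t,\qquad\operatorname{dist}(x_t,S(0))\ge ct .$$

*In particular, no error bound with exponent larger than $1/N$ holds at $\bar z$.*

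**Proof:** *Step 1: the poles.* Give player $p$ any $k_p:=n_p$ distinct poles in $(-\infty,-1)$. The function
$$\Gamma_p(s):=-s^{2n_p-1}/D_p(s)^2$$
is admissible, since its numerator is positive for $s<0$. If $p=2$, put $\mathcal H:=\Gamma_2$ and go to Step 3.

For $2\le\nu\le p-1$, let $m_\nu:=\lfloor n_\nu/2\rfloor$. Choose a monic polynomial $q_\nu$ of degree $m_\nu$ whose roots are simple and lie in $(-\infty,-1)$. Fix $\eta>0$ so small that each $\tilde q_\nu:=q_\nu+\eta s^{m_\nu}$ also has $m_\nu$ simple roots in this interval. The polynomials $q_\nu$ and $\tilde q_\nu$ have no common root. Their $k_\nu:=2m_\nu$ roots are the poles of player $\nu$. The functions
$$U_\nu:=\frac{s^{m_\nu}}{q_\nu},\qquad\tilde U_\nu:=\frac{s^{m_\nu}}{\tilde q_\nu}=\frac{U_\nu}{1+\eta U_\nu}$$
belong to $\mathcal L_\nu$.

Next choose two poles $-a<-\tilde a$ of player $\nu+1$, and set
$$W_\nu(s):=\frac{a-\tilde a}{\eta\tilde a}\cdot\frac s{s+a},\qquad\tilde W_\nu:=\frac{W_\nu}{1+\eta W_\nu}=\frac{a-\tilde a}{\eta a}\cdot\frac s{s+\tilde a}.$$
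Both belong to $\mathcal L_{\nu+1}$. Note that $W_\nu(0)=0<W_\nu'(0)$, and that $U_\nu(s)\asymp s^{m_\nu}$ for small $s>0$.

*Step 2: the links.* Define
$$E_\nu:=U_\nu(s_\nu)-W_\nu(s_{\nu+1}),\qquad \tilde E_\nu:=\tilde U_\nu(s_\nu)-\tilde W_\nu(s_{\nu+1}),$$
$$\Theta_\nu:=E_\nu^2+\tilde E_\nu^2-3E_\nu\tilde E_\nu .$$
We have $\tilde E_\nu=E_\nu/\big((1+\eta U_\nu)(1+\eta W_\nu)\big)$. Hence
$$\Theta_\nu=-(1+o(1))E_\nu^2\quad\text{as }s\to0.\tag{6}$$

Although $\Theta_\nu$ is locally a negative square, its double poles in $s_\nu$ have positive coefficients. We use this to bring it into the form of Lemma 5.1.

Omit the index $\nu$, and put $X:=3\tilde U-2U$ and $Y:=3U-2\tilde U$. The terms of $\Theta$ involving both variables add up to $XW+Y\tilde W$. So, for any $\delta>0$,
$$\Theta=\Big(\delta X+\frac W{2\delta}\Big)^2+\Big(\delta Y+\frac{\tilde W}{2\delta}\Big)^2+\Gamma(s_\nu)+\Delta(s_{\nu+1}),$$
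where
$$\Gamma:=U^2+\tilde U^2-3U\tilde U-\delta^2(X^2+Y^2)\in\mathcal M_\nu,$$
$$\Delta:=W^2+\tilde W^2-3W\tilde W-\frac{W^2+\tilde W^2}{4\delta^2}\in\mathcal M_{\nu+1}.$$
The function $U^2+\tilde U^2$ is admissible, and $U\tilde U$ has only simple poles. We can thus fix $\delta$ so small that $\Gamma=\Gamma_\nu$ is admissible.

Let $K_2:=1$. Choose $K_3,\dots,K_p>0$ successively, so large that each $K_\nu\Gamma_\nu+K_{\nu-1}\Delta_{\nu-1}$ is admissible. Then
$$\mathcal H:=\sum_{\nu=2}^{p-1}K_\nu\Theta_\nu+K_p\Gamma_p(s_p)$$
has the form required in Lemma 5.1, with $r=2(p-2)$.

*Step 3: the game.* Since $p-1+2(p-2)=3p-5$, Lemma 5.1 provides a game with $h(\lambda(s))=\tau\mathcal H(s)/2$. Put $\bar\lambda:=\lambda(0)$ and $\bar x:=x(\bar\lambda)$. As $\mathcal H(0)=0$, this is a KKT point, and it satisfies assertion 1.

By (6) and $2n_p-1\ge3$, we have $\nabla\mathcal H(0)=0$. Therefore
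$$\partial_1h(\bar\lambda)=\langle\nabla h(\bar\lambda),e\rangle=-\langle\bar x,(A+\bar\Lambda)^{-1}\bar x\rangle<0.\tag{7}$$
In assertion 2, the first equation gives $\xi=\zeta(A+\bar\Lambda)^{-1}\bar x$. Then $\langle\bar x^1,\xi^1\rangle=-\zeta\,\partial_1h(\bar\lambda)$, so (7) proves the assertion.

*Step 4: every KKT point near $\bar z$ has $\lambda_2\le1$.* Such a point satisfies $h(\lambda)=0$ and $\lambda_1\ge0$. Put $s_\nu:=\lambda_\nu-1$ for $\nu\ge2$. By (7), lowering $\lambda_1$ to zero does not decrease $h$, so $\mathcal H(s)\ge0$. By (6) and the form of $\Gamma_p$,
$$s_p\le0,\qquad|E_\nu|\le C|s_p|^{3/2}\quad(2\le\nu\le p-1).$$
If $p=2$, this proves the claim.

Let $p\ge3$ and suppose that $s_2>0$. If $s_\nu\ge-C|s_p|^{3/2}$, then $U_\nu(s_\nu)\ge-C|s_p|^{3/2}$. Since $W_\nu(s_{\nu+1})=U_\nu(s_\nu)-E_\nu$, we get $s_{\nu+1}\ge-C|s_p|^{3/2}$. By induction,
$$-C|s_p|^{3/2}\le s_p\le0,$$
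which forces $s_p=0$. All the $E_\nu$ then vanish. But now $s_2>0$ implies successively $s_3>0,\dots,s_p>0$, a contradiction.

*Step 5: the test points.* For small $t>0$, put $s_2:=t$ and determine $s_3,\dots,s_p>0$ by the equations $E_\nu=0$. Then $s_p\asymp t^{m_2\cdots m_{p-1}}$, with the empty product equal to $1$. Set
$$\lambda_t:=\lambda(s),\qquad x_t:=x(\lambda_t),\qquad u_t:=-h(\lambda_t).$$
All the $\Theta_\nu$ vanish, so $u_t\asymp-\Gamma_p(s_p)\asymp t^N$.

Since $g(x_t)+u_t=0$, we have $z_t\in\Omega(u_t)$ and $\operatorname{dist}(0,\Phi(z_t))\le\sqrt p\,u_t$. The second multiplier of $z_t$ is $1+t$, so Step 4 gives $\operatorname{dist}(z_t,\Omega)\ge t$.

Finally, every $x\in S(0)$ near $\bar x$ has nonzero blocks. The strategy $0$ is then strictly feasible for each player, so multipliers exist. They are given by
$$\lambda_\nu=-\langle(Ax+b)^\nu,x^\nu\rangle/\|x^\nu\|^2 .$$
This formula is smooth near $\bar x$ and also yields $\lambda_t$ at $x_t$. By Step 4, $t\le C\|x_t-x\|$ for all such $x$. □

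Let $\mathcal N(p,n)$ be the infimum of the numbers $N\ge1$ such that the error bound with exponent $1/N$ holds at every KKT point of every smooth ball game with $p$ players and total dimension $n$.

**Corollary 5.3:** *Let $p\ge2$ and $n\ge5p-7$, and put $m:=\lfloor(n-3p+5)/(2p-2)\rfloor$. Then*
$$(4m-1)\,m^{p-2}\ \le\ \mathcal N(p,n)\ \le\ \min\{2n(6n)^{p-2},\,6^{2n+p}\}.$$
*In particular:*

- *$\mathcal N(p,n)=\Theta(n^{p-1})$ for fixed $p$, as $n\to\infty$;*
- *$\mathcal N(p,7p-9)\ge7\cdot2^{p-2}$;*
- *$\max_p\mathcal N(p,n)=2^{\Theta(n)}$.*

**Proof:** Apply Theorem 5.2 with $n_2=\dots=n_p=2m$, giving the remaining coordinates to player 1. The upper bound is Theorem 4.1(3). For the last statement, take $p=\lfloor(n+9)/7\rfloor$ in the lower bound and use $p\le n$ in the upper bound. □

## 6. Application to stability in the GNEP

The exponents above also govern the equilibria themselves. The positive part of the following result adapts the argument of [1, Proposition 5.5].

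**Proposition 6.1:** *Let $\bar x\in S(0)$ be an equilibrium of a ball game, with $\bar x^\nu\ne0$ for every $\nu$. Let $N$ be as in case 2, 3 or 4 of Theorem 4.1. Then there is $L>0$ such that*
$$\operatorname{dist}(x,S(0))\le L|u|^{1/N}\quad\text{for all small $u$ and all $x\in S(u)$ near $\bar x$}.$$
*For the games of Theorem 5.2, this estimate fails with every exponent larger than the one given there.*

**Proof:** Suppose that the estimate fails. Then there are $u_j\to0$ and $x_j\in S(u_j)$, with $x_j\to\bar x$, such that $\operatorname{dist}(x_j,S(0))/|u_j|^{1/N}\to\infty$.

The blocks of $x_j$ are bounded away from zero. So each player satisfies the Slater condition, and the multipliers $\lambda_j$ exist and are bounded. Along a subsequence, $(x_j,\lambda_j)$ converges to a point of $\Omega$. Moreover, $\operatorname{dist}(0,\Phi(x_j,\lambda_j))\le\sqrt p\,|u_j|$. Since KKT points are equilibria, Theorem 4.1 gives a contradiction.

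The last statement follows from Theorem 5.2(3). □

In the examples, the parameter enters only as an additive constant in the constraint. Assumption (37) of [1] is therefore satisfied, as is the Slater condition of [1, Proposition 5.5].

## 7. Two-player games and Cournot games

For two players, the two bounds coincide.

**Theorem 7.1:** *Fix $n_1,n_2\ge1$. The largest exponent in $(0,1]$ for which the error bound holds at all KKT points of all two-player ball games with these dimensions is*
$$\frac1{2\max\{n_1,n_2\}-1}.$$
*The same is true for smooth ball games. In particular, $\mathcal N(2,n)=2n-3$.*

**Proof:** The exponent is valid by Theorem 4.1(2). If $\max\{n_1,n_2\}\ge2$, number the players so that $n_2\ge n_1$ and apply Theorem 5.2. □

Thus, for two scalar players on a disc, $\Phi$ is always metrically subregular. This includes points where both players are at a kink, a configuration left aside in the duopoly analysis of [1]. One more variable is enough to lose the property.

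**Example 7.2:** Player 1 controls $v\in\mathbb R$ and player 2 controls $y\in\mathbb R^2$. They minimize
$$\tfrac12\big(v+\tfrac12-6y_1+\tfrac92y_2\big)^2+\tfrac32y_1^2-4y_1+\tfrac12y_2^2-2y_2$$
subject to $\frac12(v^2+\|y\|^2-3)\le0$. This is a ball game after rescaling. For the multipliers $(0,\lambda)$, stationarity gives
$$y_1=\frac4{\lambda+3},\qquad y_2=\frac2{\lambda+1},\qquad v=6y_1-\tfrac92y_2-\tfrac12,$$
and hence
$$v^2+\|y\|^2-3=-\frac{(\lambda-1)^3(11\lambda+181)}{4(\lambda+1)^2(\lambda+3)^2}.$$
Steps 3–5 of the proof of Theorem 5.2 apply, and Theorem 4.1(2) gives the matching bound. So the best exponent at the equilibrium $(1,1,1)$, with multipliers $(0,1)$, is exactly $1/3$.

**Remark 7.3:** The games of Theorem 5.2 can be realized as multiproduct Cournot games, in which goods may be substitutes or complements.

Take an inverse demand $\pi_0-Mx$ with $M$ symmetric positive definite, and let firm $\nu$ have a quadratic cost with Hessian $C_\nu$. Write $\operatorname{bd}$ for the block diagonal part of a matrix. This game has the KKT system of a ball game with
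$$A=M+\operatorname{bd}(M)+\operatorname{diag}(C_\nu).$$
The Hessian of (5) is $\varepsilon A_0+\operatorname{diag}(0,D_0)$, where $A_0=[I,-B]^\top[I,-B]$ and $D_0$ is a positive diagonal matrix. Choose
$$M:=\varepsilon\big(A_0-\operatorname{bd}(A_0)+\operatorname{diag}(I/4,KI)\big).$$
It is positive definite for large $K$. The resulting cost Hessians are $C_1=\varepsilon I/2$ and $C_\nu=D_{0,\nu}+O(\varepsilon)$ for $\nu\ge 2$, which are positive definite for small $\varepsilon$. The linear terms of the costs match $b$, and a translation places the ball in the positive orthant.

## 8. Conclusion

The positivity assumption in [1, Theorem 4.4] cannot be exchanged for a Hölder conclusion with an exponent independent of the dimension. This is already so for two players, a common strongly convex quadratic loss and one ball. For this class of games, the exponent is known exactly when $p=2$, and up to a factor depending only on $p$ when the losses are quadratic.

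All our estimates are local, and we do not control their constants or the size of the neighbourhoods. Two gaps remain. For $p\ge3$ and piecewise affine costs, we only know that the reciprocal of the worst exponent lies between the orders $n^{p-1}$ and $n^{2p-2}$. In the smooth case, the dependence on $p$ of the constant in $\Theta(n^{p-1})$ is open.

## Appendix 1.

**Proof of Lemma 3.1:** Let $\mu>0$ be the least eigenvalue of $A$. For $\lambda,\lambda'\ge0$, strong monotonicity gives
$$\mu\|x(\lambda)-x(\lambda')\|\le\|(\Lambda-\Lambda')x(\lambda)\|.$$
So $x(\cdot)$ is locally bounded and locally Lipschitz.

Fix $\lambda$. Let $T_\nu$ be the set of affine functions that attain the maximum defining $c_\nu$ at $x^\nu(\lambda)$. Let $E_\nu$ be the affine subspace on which they coincide. Near $x(\lambda)$, the function $\sum_\nu c_\nu$ agrees on $E:=\prod_\nu E_\nu$ with an affine function $\ell_T$ that depends only on $T=(T_\nu)_\nu$. Hence $x(\lambda)$ is the minimizer on $E$ of
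$$\tfrac12\langle(A+\Lambda)x,x\rangle+\langle b,x\rangle+\ell_T(x).$$

Write the points of $E$ as $x=o+V\xi$. Here $o^\nu$ is the point of least norm in $E_\nu$, and $V$ is block diagonal with orthonormal columns. Then $\|x^\nu\|^2=\|o^\nu\|^2+\|\xi^\nu\|^2$. The minimizer is therefore $\xi=-(A_T+\Lambda_T)^{-1}b_T$, where
$$A_T:=V^\top AV,\qquad b_T:=V^\top(Ao+b+\nabla\ell_T).$$
This gives the formula for $h_T$, with $\rho_T:=1-\|o\|^2$. There are finitely many choices of $T$. If $E$ is a point, $h_T$ is constant and we put $Q_T:=1$.

If $b_T=0$, then $h_T$ is constant. Otherwise $\xi\ne0$, and
$$\langle\nabla h_T,e\rangle=-\langle\xi,(A_T+\Lambda_T)^{-1}\xi\rangle<0.$$

Finally, Cramer's rule gives
$$P_T=\|\operatorname{adj}(A_T+\Lambda_T)\,b_T\|^2-\rho_TQ_T^2 .$$
The variable $\lambda_\nu$ occurs in only $n_{T,\nu}$ entries of $A_T+\Lambda_T$, which yields the degree bounds. At a real zero of $Q_T$, the polynomial $P_T$ equals a squared norm, so it is nonnegative. □
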